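# Learning Shared Subgraphs Under Arbitrary Exclusive Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Several binary graphical models on the same $p$ vertices may contain a common bounded-degree Ising subgraph, together with structure exclusive to each model. This paper shows that the common subgraph can be learned even when the exclusive structures are not learnable, sparse, or Ising. Each of them may be an arbitrary distribution, with dense interactions of any order, hidden variables, and long-range correlations. We require only that they are placed on the vertices independently at random and do not freeze the shared edges. Then $O(\log p)$ samples per model suffice. Two models determine the shared subgraph up to $O(1)$ expected errors, three determine it exactly if it spans $o(p)$ vertices, and four determine it exactly at any size. None of these three numbers can be lowered, even with infinitely many samples. For ferromagnets with hidden vertices, we give an algorithm that runs in time $O(p^2\log p)$.

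## 1 Introduction

Data collected in several modalities, or under several conditions, are naturally described by one graphical model per layer. Often the interactions of interest are those present in every layer, and the rest is a nuisance. Varici, Sihag, and Tajer (2021) proposed learning the shared subgraph of two Ising models directly, without learning what is exclusive to either. Their analysis concerns bounded-degree ferromagnets with correlation decay, in which the shared subgraph is disconnected from the other vertices. They note that averaging out the exclusive structures is intractable in general.

Under those assumptions, each whole graph can also be learned from $O(\log p)$ samples. This leaves the main question open: *can the shared subgraph be learned when the layers themselves cannot?*

We answer this question affirmatively. An adversary may choose any distribution on $\{-1,1\}^p$ as the exclusive structure of a layer. Its vertices are relabeled at random, and it is multiplied by the shared Ising factor. Learning such a layer can take exponentially many samples, and its Markov graph can be complete. Nevertheless, if the shared edges are not frozen, the following holds for a shared subgraph on $q$ vertices.

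| Layers | Achievable with $O(\log p)$ samples | Impossible even with infinitely many |
|---|---|---|
| 1 | a bounded-degree graph that misses $O(1)$ shared edges on average | fewer than $\lfloor p/2\rfloor-1$ expected errors |
| 2 | $O(1)$ expected errors; exact recovery if $q=o(p)$ and no component is a single edge | exact recovery of all graphs with $q\le 2$ |
| 3 | exact recovery if $q=o(p)$ | exact recovery for all $q$ |
| 4 | exact recovery for all $q$ | |

The proof rests on two observations. First, under any distribution, only a bounded number of vertices are indispensable for predicting a given spin with a predictor of bounded size. Second, swapping the roles of two vertices in the shared subgraph changes the distribution by a bounded local factor. Hence, however special a vertex is within the shared subgraph, it can be compared with a typical vertex, which is dispensable.

### 1.1 Related Work

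**Learning one model.** Ising models of bounded degree or bounded $\ell_1$ width can be learned efficiently from $O(\log p)$ samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017), and this order is necessary (Santhanam and Wainwright, 2012). Dense spin glasses of bounded order can be learned from $\mathrm{poly}(p)$ samples (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024). These results require a model for every interaction at a vertex. We require a model only for the shared interactions.

**Hidden variables.** Existing guarantees restrict the latent structure, for instance to be of low rank in a Gaussian model (Chandrasekaran et al., 2012), locally tree-like (Anandkumar and Valluvan, 2013), or ferromagnetic with bounded two-hop degree (Bresler et al., 2019). Our main theorem needs none of these restrictions.

**Several models.** Joint estimation of related Ising models is studied by Guo et al. (2015) and Sihag and Tajer (2019), and transfer between them by Kim and Park (2026). Gangrade et al. (2020) show that, in the worst case, detecting sparse changes is about as costly as learning a whole graph. Our results do not formally contain those of Varici et al. (2021), who need no random placement and who sample vertices adaptively.

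**Techniques.** Our score is a leave-one-covariate-out importance (Lei et al., 2018) for the best predictor of a given size. Summing it over growing sizes is an energy-increment argument, as in regularity lemmas (Tao, 2006; Trevisan et al., 2009) and in Bresler (2015). The observation that a typical vertex is dispensable parallels the leave-one-out bound for sample compression. Our second algorithm builds on the influence maximization method of Bresler et al. (2019).

## 2 Problem Formulation

Let $V=\{1,\dots,p\}$. The shared subgraph $\mathcal G_{\rm s}=(V_{\rm s},E_{\rm s})$ is fixed and unknown, and it has maximum degree at most $d$. Here $V_{\rm s}$ is the set of endpoints of the shared edges, and $q\triangleq|V_{\rm s}|$. We write $\partial u$ for the set of neighbors of $u$ in $\mathcal G_{\rm s}$. Layer $i\in\{1,\dots,m\}$ has the probability mass function (pmf)

$$f_i(x)=\frac1{Z_i}\,\nu_i(x)\exp(H_i(x)),\qquad H_i(x)\triangleq\sum_{(u,v)\in E_{\rm s}}J_i^{uv}x^ux^v,\qquad x\in\{-1,1\}^p. \tag{1}$$

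The couplings may have either sign and may differ between layers. They satisfy $|J_i^{uv}|\ge\lambda>0$ on $E_{\rm s}$ and $\sum_v|J_i^{uv}|\le\omega$ for every $u$. We set $J_i^{uv}=0$ outside $E_{\rm s}$. The *exclusive structure* $\nu_i$ is any pmf on $\{-1,1\}^p$, and it may have zeros.

**Definition 1.** A random pmf $\nu$ is *$N$-exchangeable* if $V$ can be partitioned into classes of size at least $N$ such that swapping two coordinates in one class leaves the law of $\nu$ unchanged. It is *exchangeable* if $N=p$.

The symmetry is required of the law of $\nu$, not of its realization. Any fixed pmf becomes exchangeable after a uniformly random relabeling. Other examples are Ising models on Erdős–Rényi or random regular graphs, Hopfield networks, mixed spin glasses, and random Boltzmann machines, all at any temperature.

The structures $\nu_1,\dots,\nu_m$ are drawn independently, once. The learner then receives $n$ independent samples from each $f_i$, and knows neither the laws of the $\nu_i$ nor their partitions. Unless stated otherwise, error probabilities are over both the $\nu_i$ and the samples.

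Some nondegeneracy is needed, since nothing can be learned when $\nu_i$ is a point mass.

**Definition 2.** A pair $(u,v)$ is *$\kappa$-flexible* under $f$ if

$$\sum_{y\in\{-1,1\}^{V\setminus\{u,v\}}}\ \min_{a,b\in\{-1,1\}}f(x^u=a,\,x^v=b,\,y)\ \ge\ \kappa . \tag{2}$$

Following Klivans and Meka (2017), a pmf is *$\alpha$-unbiased* if each spin, given all the others, takes each value with probability at least $\alpha$. If $\nu_i$ is $\alpha$-unbiased, then $f_i$ is $\alpha e^{-2\omega}$-unbiased, so every pair is $\alpha^2e^{-4\omega}$-flexible. Flexibility is a weaker requirement, because it holds on average and will be needed only on $E_{\rm s}$.

## 3 Algorithms

Both algorithms prune the complete graph to a bounded-degree graph $\hat E_i$ in each layer. The layers then vote.

### 3.1 Arbitrary Exclusive Structures

Define

$$\Lambda\triangleq e^{56\omega},\qquad \gamma\triangleq\tfrac12\kappa^2\tanh^2\lambda,\qquad K\triangleq\lceil12\Lambda/\gamma\rceil,\qquad s\triangleq(d+1)3^K . \tag{3}$$

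A *sketch* is a map from $\{-1,1\}^p$ to $\{1,\dots,K\}$, built in levels. The class $\mathcal S_0$ consists of the constant maps. The class $\mathcal S_{k+1}$ consists of all maps

$$x\mapsto g\big(\phi_1(x),\phi_2(x),\phi_3(x),x^{j_1},\dots,x^{j_{2d+2}}\big), \tag{4}$$

where $\phi_1,\phi_2,\phi_3\in\mathcal S_k$, the vertices $j_1,\dots,j_{2d+2}$ are arbitrary, and $g$ is any function with values in $\{1,\dots,K\}$. A map *ignores* $v$ if its value does not depend on $x^v$.

Fix a pmf $f$ and a vertex $u$. For a finite-valued map $\Phi$ that ignores $u$, let

$$F(\Phi)\triangleq\mathbb E_f\Big[\big(\mathbb E_f[X^u\mid\Phi(X)]\big)^2\Big]\in[0,1]. \tag{5}$$

Let $F_k^u$ be the maximum of $F(\phi)$ over the sketches $\phi\in\mathcal S_k$ that ignore $u$. Let $F_k^{uv}$ be the maximum over those that ignore both $u$ and $v$. The *score* of $v$ for $u$ is

$$D^{uv}(f)\triangleq\sum_{k=0}^{K-1}\big(F_k^u-F_k^{uv}\big). \tag{6}$$

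**Algorithm 1** Pruning by sketches

1. Input $d,\lambda,\omega,\kappa$ and $n$ samples from layer $i$.
2. Form the empirical pmf $\hat f_i$, and compute $D^{uv}(\hat f_i)$ for all $u\ne v$.
3. Return $\hat E_i=\{(u,v):\min(D^{uv}(\hat f_i),D^{vu}(\hat f_i))\ge6\Lambda\}$.

### 3.2 Ferromagnetic Exclusive Structures

We call a pmf a *ferromagnetic marginal* if it is the marginal on $V$ of an Ising model with nonnegative couplings and fields on a finite superset of $V$. For a fixed vertex $u$ and $S\subseteq V\setminus\{u\}$, define

$$I(S)\triangleq\mathbb E[X^u\mid X^j=1\ \ \forall j\in S],\qquad \Delta(v\mid S)\triangleq I(S\cup\{v\})-I(S). \tag{7}$$

Their empirical versions are $\hat I$ and $\hat\Delta$, with $\hat I(S)=0$ if no sample meets the condition. Set

$$\gamma_0\triangleq\tfrac12\alpha^2e^{-4\omega}\tanh\lambda,\quad \ell\triangleq\lceil8e^{24\omega}/\gamma_0\rceil,\quad \eta\triangleq\frac{\gamma_0}{16(\ell+2d+1)},\quad s_0\triangleq\lceil2/\eta\rceil . \tag{8}$$

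**Algorithm 2** Pruning by influence

1. Input $d,\lambda,\omega,\alpha$ and $n$ samples from layer $i$. Order $V$ uniformly at random.
2. For each ordered pair $(u,v)$, start from $S=\emptyset$. While some $j\notin S\cup\{u,v\}$ has $\hat\Delta(j\mid S)\ge\eta$, add the first such $j$ to $S$.
3. Mark $(u,v)$ if $\hat\Delta(v\mid S)\ge\gamma_0/2$ for the final set $S$.
4. Return the set $\hat E_i$ of pairs marked in both orders.

## 4 Main Results

The first theorem shows that one layer misjudges any given pair with probability $O(1/N)$, whatever its exclusive structure.

**Theorem 1.** *There is $C=\exp(O(K+d))$ such that the following holds. Let $\nu_i$ be $N$-exchangeable with $N>d+1$, let $n\ge C\log p$, and set $\pi\triangleq s/(N-d-1)$. Then the output of Algorithm 1 has maximum degree at most $s$, and*

$$\mathbb P[(u,v)\in\hat E_i]\le\pi,\qquad\forall(u,v)\notin E_{\rm s}, \tag{9}$$

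$$\mathbb P[(u,v)\notin\hat E_i\text{ and }(u,v)\text{ is }\kappa\text{-flexible under }f_i]\le\pi,\qquad\forall(u,v)\in E_{\rm s}. \tag{10}$$

*For fixed $d,\lambda,\omega,\kappa$, the running time is polynomial in $p$ and $n$.*

The bound (9) needs no nondegeneracy at all. In the next two theorems, implicit constants depend only on $d,\lambda,\omega$, and $\kappa$ or $\alpha$.

**Theorem 2.** *Let $n\ge C\log p$, and suppose that almost surely every shared edge is $\kappa$-flexible in every layer. If the exclusive structures are exchangeable, then:*

1. *With two layers, $\mathbb E\,|(\hat E_1\cap\hat E_2)\,\triangle\,E_{\rm s}|=O(1)$.*
2. *If no component of $\mathcal G_{\rm s}$ is a single edge, then deleting the single-edge components of $\hat E_1\cap\hat E_2$ gives $E_{\rm s}$ with probability $1-O((q+1)/p)$.*
3. *With three layers, $\hat E_1\cap\hat E_2\cap\hat E_3=E_{\rm s}$ with probability $1-O((q+1)/p)$.*
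4. *With four layers, the set of pairs that lie in at least three of the $\hat E_i$ equals $E_{\rm s}$ with probability $1-O(1/p)$.*

*If the exclusive structures are only $N$-exchangeable with $N>d+1$, then:*

5. *The majority vote of $m$ layers equals $E_{\rm s}$ with probability at least $1-p^2(4\pi)^{m/2}$.*
6. *If $\nu_1$ is not random and $N>s+d+1$, then $\hat E_1=E_{\rm s}$ with probability at least $1-1/p$.*

**Remark 1.** By part 5, shuffling within classes of a large constant size is enough when $m=\Theta(\log p)$. Part 6 covers any unknown function of the total spins of unknown large blocks. An example is keeping only the configurations with a positive majority, an idealization of the split into passed and rejected bills in Varici et al. (2021).

**Remark 2.** In a spin glass, a small fraction of the pairs can be nearly frozen. Appendix B.6 shows that in a mixed spin glass of unbounded order, at any fixed temperature, each pair is $\Omega(\varepsilon^2)$-flexible with probability at least $1-\varepsilon$. For fixed $\varepsilon$, three layers and $O(\log p)$ samples therefore give no false edge with probability $1-O(1/p)$. Each shared edge is missed with probability at most $3\varepsilon+O(1/p)$.

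The exponent in the running time of Algorithm 1 depends on the parameters. For ferromagnets it can be made equal to two, with no restriction on the number or the degrees of the hidden vertices.

**Theorem 3.** *Suppose that the shared couplings are positive, and that each $\nu_i$ is $N$-exchangeable with $N>d+1$ and is almost surely an $\alpha$-unbiased ferromagnetic marginal. With $n=\exp(O(s_0))\log p$ samples, Algorithm 2 runs in time $O(p^2\log p)$. Its output has maximum degree at most $s_0$, satisfies (9) with $s_0$ in place of $s$, and contains $E_{\rm s}$ with probability at least $1-1/p$. For $N=p$, parts 1–3 of Theorem 2 hold, and the error probability in part 3 is $O(1/p)$ for every $q$.*

The last theorem shows that the numbers of layers, and the order $\log p$, are optimal.

**Theorem 4.** *Let $p\ge3$ and $d=1$, and let all shared couplings equal $\lambda$. Restrict the exclusive structures to be exchangeable and $(1+e^{2\lambda})^{-1}$-unbiased. In the worst case over this class, any graph decoder that is given $f_1,\dots,f_m$ exactly:*

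1. *makes at least $\lfloor p/2\rfloor-1$ expected errors if $m=1$;*
2. *fails to recover $E_{\rm s}$ with probability at least $10^{-4}$ if $m=2$, even when $q\le2$;*
3. *fails to recover $E_{\rm s}$ with probability at least $10^{-4}$ if $m=3$ and $q$ is unrestricted.*

*Parts 1 and 2 hold for ferromagnets. Moreover, for any $m$, recovering $E_{\rm s}$ from samples with probability at least $1/2$ requires*

$$mn\ \ge\ \frac{\frac12\log\binom p2-\log2}{\lambda\tanh\lambda}. \tag{11}$$

## 5 Conclusion

When exclusive structures are placed independently at random, a shared Ising subgraph can be learned from $\Theta(\log p)$ samples without any model for them. We have determined how many layers this takes.

Our bounds are optimal in $p$, but we make no such claim for the other parameters. The constants are doubly exponential in $\omega$, as in Bresler (2015), and the algorithms are not meant as practical procedures. It remains open whether polynomial dependence on $1/\lambda$ and $1/\kappa$ is possible. It is also open whether arbitrary exclusive structures admit a running time with an absolute exponent.

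## A Algorithm Details

The analysis uses the following properties of sketches.

- **Closure:** The classes $\mathcal S_k$ increase with $k$ and are invariant under relabeling the vertices. Fixing $x^v$ to $+1$ or $-1$ in a member of $\mathcal S_k$ gives a member of $\mathcal S_k$ that ignores $v$. These facts follow from (4) by induction.

- **Size:** A member of $\mathcal S_k$ depends on at most $(d+1)(3^k-1)$ coordinates. Set $L\triangleq(2d+2)\log p+4^{d+1}K^3\log K$. Then $\log|\mathcal S_{k+1}|\le3\log|\mathcal S_k|+L$ and $\log|\mathcal S_0|\le L/2$. Therefore,
$$\log|\mathcal S_K|\le3^KL . \tag{12}$$
For fixed parameters $|\mathcal S_K|=O(p^{2s})$, so enumeration implements Algorithm 1 in polynomial time.

- **Refinement:** If $\Phi'$ is a function of $\Phi$, then
$$F(\Phi)-F(\Phi')=\mathbb E\,\mathrm{Var}\big(\mathbb E[X^u\mid\Phi]\ \big|\ \Phi'\big)\ge0. \tag{13}$$

- **Quantization:** Let $\Phi$ be a tuple of three members of $\mathcal S_k$ and at most $2d+2$ spins, all ignoring $u$. Split $[-1,1]$ into $K$ equal intervals, and let $\phi$ be the index of the interval that contains $\mathbb E[X^u\mid\Phi]$. Then $\phi\in\mathcal S_{k+1}$, and (13) gives $F(\Phi)-F(\phi)\le K^{-2}$. Hence,
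$$F(\Phi)\le F^u_{k+1}+K^{-2},\qquad\text{and}\qquad F(\Phi)\le F_{k+1}^{uv}+K^{-2}\ \text{ if $\Phi$ also ignores $v$}. \tag{14}$$

## B Sample Complexity Analysis

The proof of Theorem 1 has three steps. We first construct a pmf $\tilde f$ that differs from $f$ by a local factor, and under which $v$ is likely to be dispensable for $u$. Next, we determine how this factor changes the conditional dependence of $X^u$ and $X^v$. Finally, we sum over the levels. We drop the layer index where possible, put a tilde on quantities computed under $\tilde f$, and set $\Gamma\triangleq e^{8\omega}$, so that $\Lambda=\Gamma^7$.

### B.1 Exchanging a Vertex with a Typical One

**Lemma 1.** *Consider a property "$v$ is special for $(f,u)$" that is preserved when $f$, $u$, and $v$ are relabeled together. Let $\nu$ be $N$-exchangeable with $N>d+1$. Suppose that almost surely, for each $u$, at most $r$ vertices are special for $(f,u)$.*

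*Then for every $u\neq v$ there exist a nonrandom permutation $\tau$ and a nonrandom set $T\subseteq V\setminus\{u,v\}$ with $|T|\le2d+1$ such that the pmf $\tilde f(x)\propto\nu(x)\exp(H(\tau x))$ satisfies*

$$\mathbb P[v\text{ is special for }(\tilde f,u)]\le\frac r{N-d-1}. \tag{15}$$

*Moreover, $f=\tilde f\,e^{R}/\mathbb E_{\tilde f}[e^{R}]$, where $|R|\le4\omega$ and*

$$R(x)=J^{uv}x^ux^v+h_1x^u+h_2x^v+h_3 \tag{16}$$

*for functions $h_1,h_2,h_3$ of $x^T\triangleq(x^j)_{j\in T}$.*

*Proof.* The class of $v$ contains at least $N-d-1$ vertices outside $\partial u\cup\{u\}$. Their probabilities of being special for $(f,u)$ add up to at most $r$. Choose such a vertex $w$ whose probability is at most $r/(N-d-1)$, and let $\tau$ swap coordinates $v$ and $w$.

We have $\tilde f(\tau x)\propto\nu(\tau x)\exp(H(x))$. By exchangeability, the random pmf $\tilde f\circ\tau$ has the same law as $f$. Since $\tau$ fixes $u$, the vertex $v$ is special for $(\tilde f,u)$ exactly when $w$ is special for $(\tilde f\circ\tau,u)$. This proves (15).

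Let $R(x)\triangleq H(x)-H(\tau x)$. If $w=v$, then $R=0$ and $J^{uv}=0$, and we take $T=\emptyset$. Otherwise,

$$R(x)=(x^v-x^w)\sum_{j\notin\{v,w\}}(J^{vj}-J^{wj})x^j . \tag{17}$$

Thus $|R|\le4\omega$. Since $J^{wu}=0$, the coefficient of $x^ux^v$ is $J^{uv}$. So (16) holds with $T=(\{w\}\cup\partial v\cup\partial w)\setminus\{u,v\}$. □

We call $v$ *essential* for $(f,u)$ if $D^{uv}(f)>0$. Fix one maximizer for each $F^u_k$ with $k<K$. If all of them ignore $v$, then $v$ is not essential. Therefore, for every pmf and every $u$, the number of essential vertices is at most

$$\sum_{k<K}(d+1)(3^k-1)\le\frac{s-1}2 . \tag{18}$$

### B.2 Conditional Dependence Under the Exchange

For a map $\Phi$ that ignores $u$ and $v$, define the gain $G(\Phi)\triangleq F(\Phi,x^v)-F(\Phi)$.

**Lemma 2.** *Let $\tilde f$ and $T$ be as in Lemma 1. Suppose that $\Phi$ ignores $u$ and $v$ and determines $x^T$.*

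1. *If $J^{uv}=0$, then $G(\Phi)\le\Lambda\tilde G(\Phi)$.*
2. *If $|J^{uv}|\ge\lambda$ and $(u,v)$ is $\kappa$-flexible under $f$, then $G(\Phi)\ge\gamma-\Lambda\tilde G(\Phi)$.*

*Proof.* For a value $z$ of $\Phi$, consider the table $t_{ab}\triangleq f(X^u=a,X^v=b,\Phi=z)$. Suppressing $z$, define

$$c_b\triangleq t_{+b}+t_{-b},\quad c\triangleq c_++c_-,\quad A\triangleq t_{++}t_{--},\quad B\triangleq t_{+-}t_{-+},\quad\mu\triangleq\min_{a,b}t_{ab}.$$

The conditional means of $X^u$ in the two columns differ by $2(A-B)/(c_+c_-)$. By (13),

$$G(\Phi)=\sum_z\frac{4(A-B)^2}{c\,c_+c_-}. \tag{19}$$

Here and below we omit the values $z$ with $c_+c_-=0$. They are the same under $f$ and $\tilde f$, they contribute no gain, and they have $\mu=0$.

Write $J=J^{uv}$. Since $z$ determines $x^T$, (16) gives

$$t_{ab}=\rho\,e^{Jab+h_1a+h_2b}\,\tilde t_{ab} \tag{20}$$

for some $\rho>0$ depending on $z$. Each of the four multipliers lies in $[1/\Gamma,\Gamma]$. Their geometric mean is $\rho$, so $\rho\le\Gamma$. Also, $c\,c_+c_-\ge\Gamma^{-3}\tilde c\,\tilde c_+\tilde c_-$. Consequently,

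$$\rho^2(\tilde A-\tilde B)=e^{-2J}A-e^{2J}B,\qquad \sum_z\frac{4\rho^4(\tilde A-\tilde B)^2}{c\,c_+c_-}\le\Gamma^7\tilde G(\Phi). \tag{21}$$

When $J=0$, this proves part 1.

For part 2, we claim that

$$(1-e^{-4|J|})\max(A,B)\le|A-B|+\rho^2|\tilde A-\tilde B| . \tag{22}$$

By symmetry between $A$ and $B$, assume $J>0$. If $A\ge B$, the claim follows from the identity

$$(1-e^{-4J})A=(A-B)-e^{-2J}\rho^2(\tilde A-\tilde B).$$

If $A<B$, then $\rho^2|\tilde A-\tilde B|\ge(e^{2J}-e^{-2J})B\ge(1-e^{-4J})B$. This proves (22).

The largest entry of the table is at least $c/4$, so $\max(A,B)\ge\mu c/4$. Using $c_+c_-\le c^2/4$ and the Cauchy–Schwarz inequality,

$$\sum_z\frac{4\max(A,B)^2}{c\,c_+c_-}\ \ge\ \sum_z\frac{\mu^2}{c}\ \ge\ \Big(\sum_z\mu\Big)^2\ \ge\ \kappa^2 . \tag{23}$$

The last step follows from (2), because $\Phi$ is a function of $y$ and a minimum of sums is at least the sum of the minima.

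Now square (22), multiply by $4/(c\,c_+c_-)$, and sum over $z$. Since $1-e^{-4\lambda}\ge\tanh\lambda$, equations (19), (21), and (23) yield $\kappa^2\tanh^2\lambda\le2G(\Phi)+2\Lambda\tilde G(\Phi)$. □

### B.3 Separating Edges from Non-edges

Conditioning on more information can create dependence, and it can also cancel an edge. A single level is therefore not enough. The next lemma shows that these effects are bounded in total over the levels.

**Lemma 3.** *Let $\tilde f$ be as in Lemma 1, and suppose that $v$ is not essential for $(\tilde f,u)$. If $J^{uv}=0$, then $D^{uv}(f)\le4\Lambda$. If $|J^{uv}|\ge\lambda$ and $(u,v)$ is $\kappa$-flexible under $f$, then $D^{uv}(f)\ge8\Lambda$.*

*Proof.* Fix $k<K$. Since $v$ is not essential, there is $\psi_k\in\mathcal S_k$ that ignores $u$ and $v$ and has $\tilde F(\psi_k)=\tilde F_k^u$. For any $\phi_1,\phi_2\in\mathcal S_k$ that ignore $u$ and $v$, consider

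$$\Phi=(\phi_1,\phi_2,\psi_k,x^T). \tag{24}$$

By (13), $\tilde F(\Phi)\ge\tilde F_k^u$. The tuple $(\Phi,x^v)$ has three sketches and at most $2d+2$ spins, so (14) applies to it. Therefore,

$$\tilde G(\Phi)\le\epsilon_k\triangleq\tilde F_{k+1}^u-\tilde F_k^u+K^{-2},\qquad\text{where}\qquad\sum_{k<K}\epsilon_k\le2 . \tag{25}$$

This bound holds for all $\phi_1$ and $\phi_2$ at once, so we may choose them using $f$.

*Non-edges.* Let $\phi$ attain $F_k^u$. Let $\phi_1$ and $\phi_2$ be its restrictions to $x^v=+1$ and $x^v=-1$. Then $\phi$ is a function of $(\Phi,x^v)$. By (13), (14), (25), and Lemma 2,

$$F_k^u\le F(\Phi)+G(\Phi)\le F_{k+1}^{uv}+K^{-2}+\Lambda\epsilon_k . \tag{26}$$

Subtract $F_k^{uv}$ and sum over $k<K$. The differences $F^{uv}_{k+1}-F_k^{uv}$ add up to at most $1$, so $D^{uv}(f)\le2+2\Lambda\le4\Lambda$.

*Edges.* Let $\phi_1=\phi_2$ attain $F_k^{uv}$. The same facts give

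$$F_{k+1}^u+K^{-2}\ge F(\Phi)+G(\Phi)\ge F_k^{uv}+\gamma-\Lambda\epsilon_k . \tag{27}$$

The differences $F_{k+1}^u-F_k^u$ add up to at most $1$. Summing (27) gives $D^{uv}(f)\ge K\gamma-2-2\Lambda\ge8\Lambda$. □

It remains to estimate the scores.

**Lemma 4.** *For any pmf $f$, if $n\ge32K^2\log(4^Kp^2|\mathcal S_K|)$, then with probability at least $1-1/p$ we have $|D^{uv}(\hat f)-D^{uv}(f)|\le1$ for all $u\ne v$.*

*Proof.* For a sketch $\phi$,

$$F(\phi)=\max_{\theta\in[-1,1]^K}\mathbb E\big[2X^u\theta_{\phi(X)}-\theta_{\phi(X)}^2\big], \tag{28}$$

and the integrand lies in $[-3,1]$. So the error in $F(\phi)$ is at most four times the total variation distance between the empirical and true laws of $(X^u,\phi(X))$.

This pair takes at most $2K$ values. By Hoeffding's inequality and a union bound over the $4^K$ events, the distance exceeds $1/(8K)$ with probability at most $4^Ke^{-n/(32K^2)}$. A union bound over $u$ and $\phi\in\mathcal S_K$ shows that, with probability at least $1-1/p$, every $F(\phi)$ is estimated within $1/(2K)$. The same then holds for each of the $2K$ maxima in (6). □

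*Proof of Theorem 1.* By (12), the condition of Lemma 4 holds for $n\ge C\log p$ with $C=\exp(O(K+d))$. The degree bound is (18) applied to $\hat f$, and the running time is given in Appendix A.

Fix a pair, and apply Lemma 1 to the property "essential" in both orders of the pair. By (18), the hypothesis of Lemma 3 holds in both orders, except with probability at most $(s-1)/(N-d-1)$. When it holds and the event of Lemma 4 occurs, a non-edge has both empirical scores at most $4\Lambda+1<6\Lambda$. A flexible edge has both at least $8\Lambda-1>6\Lambda$. The total failure probability is at most $(s-1)/(N-d-1)+1/p\le\pi$. □

### B.4 Combining the Layers

*Proof of Theorem 2.* The graphs $\hat E_i$ are independent, and each misjudges a given pair with probability at most $\pi$. Also, $|E_{\rm s}|\le dq/2$. In parts 1–4 we may assume that $p$ is large, and then $\pi=O(1/p)$.

The expected numbers of errors in parts 1, 3, and 4 are at most, respectively,

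$$\binom p2\pi^2+2|E_{\rm s}|\pi,\qquad\binom p2\pi^3+3|E_{\rm s}|\pi,\qquad4\binom p2\pi^3+6|E_{\rm s}|\pi^2 . \tag{29}$$

These are $O(1)$, $O((q+1)/p)$, and $O(1/p)$. Markov's inequality completes parts 3 and 4.

For part 2, we may assume $q\le p/2$. Some shared edge is missed with probability at most $dq\pi$. Some false edge of $\hat E_1\cap\hat E_2$ touches $V_{\rm s}$ with probability at most $qp\pi^2$. Both bounds are $O(q/p)$.

Next, consider false edges inside $V\setminus V_{\rm s}$. The law of $\hat E_i$ is invariant under permutations of this set, and $\hat E_i$ contains at most $ps^2$ ordered two-edge paths. There are $Q=\Theta(p^3)$ ordered triples of distinct vertices in $V\setminus V_{\rm s}$, and each forms such a path with probability at most $ps^2/Q$. So the two graphs have a common path in $V\setminus V_{\rm s}$ with probability at most $Q(ps^2/Q)^2=O(1/p)$. Outside these three events, the false edges are exactly the single-edge components.

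For part 5, a wrong majority on a given pair requires at least $m/2$ wrong layers. This has probability at most $2^m\pi^{m/2}$, and we take a union bound over the pairs.

For part 6, the event in (15) is not random and has probability less than one, so it does not occur. Lemma 3 then applies to every pair, and only the event of Lemma 4 can fail. □

### B.5 Learning Ferromagnets with Hidden Vertices

We use two known facts about Ising models with nonnegative couplings and fields.

- **Griffiths' inequalities:** Every product of spins has nonnegative mean, and any two spins have nonnegative covariance. This remains true after conditioning any set of spins to equal $+1$.
- **Submodularity (Bresler et al., 2019):** The function $I$ in (7) is nondecreasing, and $\Delta(v\mid U)\le\Delta(v\mid S)$ whenever $S\subseteq U$ and $v\notin U$.

Both facts pass to marginals. Under the assumptions of Theorem 3, they apply to $f$ and to $\tilde f$.

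*Proof of Theorem 3.* We treat the running time, the sample size, the edges, and the non-edges in turn.

*Degree and running time.* Each run of step 2 adds at most $s_0$ vertices, because $\hat I\in[-1,1]$. For a fixed $u$, consider the run in which no vertex $v$ is excluded. If it never adds $v$, then the run that excludes $v$ is identical, and it ends with $\hat\Delta(v\mid S)<\eta$. So $(u,v)$ is not marked. Thus each $u$ has at most $s_0$ marked pairs and requires at most $s_0+1$ runs. The total time is $O(s_0^2p^2n)$.

*Estimation.* By Griffiths' inequality, the event in (7) has probability at least $2^{-|S|}$. Apply Hoeffding's inequality to the numerator and denominator of $\hat I$. With $n=O(4^{s_0}s_0\eta^{-2}\log p)$ samples and probability at least $1-1/p$, we have $|\hat I(S)-I(S)|\le\eta/2$ for all $u$ and all $|S|\le s_0+1$. Assume this event from now on.

For $U\subseteq V\setminus\{u,v\}$, let $t_{ab}$ be the law of $(X^u,X^v)$ given that all spins in $U$ equal $+1$. In the notation of Lemma 2, $c=1$ and

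$$\Delta(v\mid U)=\frac{2(A-B)}{c_+}. \tag{30}$$

*Edges.* Let $(u,v)\in E_{\rm s}$. Removing the factor $\exp(J^{uv}x^ux^v)$ from $f$ leaves a ferromagnetic marginal, under which the conditional covariance of the pair is nonnegative. Hence $A\ge e^{4\lambda}B$. Also, $A\ge\mu/4\ge\alpha^2e^{-4\omega}/4$. By (30), $\Delta(v\mid U)\ge2(1-e^{-4\lambda})A\ge\gamma_0$ for every $U$. Its estimate is at least $\gamma_0-\eta$, so the edge is marked in both orders.

*Non-edges.* Call $v$ special for $(f,u)$ if $\Delta(v\mid S)\ge1/\ell$ for every $S\subseteq V\setminus\{u,v\}$ with $|S|\le\ell$. Starting from the empty set, add vertices of true gain at least $1/\ell$ for as long as possible. Since $I\in[0,1]$, this stops at a set of size at most $\ell$, which must contain every special vertex. So Lemma 1 applies with $r=\ell$.

Let $(u,v)\notin E_{\rm s}$. Except with probability $\ell/(N-d-1)$, there is $S'\subseteq V\setminus\{u,v\}$ with $|S'|\le\ell$ and $\tilde\Delta(v\mid S')<1/\ell$. Let $S$ be the set found by the algorithm, and put $U\triangleq S\cup S'\cup T$. By submodularity, $\tilde\Delta(v\mid U)<1/\ell$.

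Since $U\supseteq T$, the conditional tables satisfy (20) with $J=0$. Their multipliers lie in $[1/\Gamma,\Gamma]$, because $|R|\le4\omega$. By (30),

$$\Delta(v\mid U)\le\Gamma^3\tilde\Delta(v\mid U)\le\gamma_0/8 . \tag{31}$$

The stopping rule gives $\Delta(j\mid S)\le2\eta$ for every $j\in U\setminus S$. By monotonicity and submodularity,

$$\Delta(v\mid S)\le\Delta(v\mid U)+I(U)-I(S)\le\frac{\gamma_0}8+2\eta(\ell+2d+1)=\frac{\gamma_0}4 . \tag{32}$$

Its estimate is at most $\gamma_0/4+\eta<\gamma_0/2$, so the pair is not marked. The failure probability is at most $\ell/(N-d-1)+1/p\le s_0/(N-d-1)$.

Finally, the random order makes the law of Algorithm 2 equivariant under relabeling, so the arguments of Appendix B.4 apply. Since all shared edges are kept simultaneously, three layers fail with probability at most $\binom p2(s_0/(p-d-1))^3+3/p=O(1/p)$. □

### B.6 Flexibility in Spin Glasses

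Let $\nu(x)\propto\exp(\sum_Sg_S\prod_{j\in S}x^j)$, where $S$ ranges over all nonempty subsets of $V$. The $g_S$ are independent centered Gaussians whose variances depend only on $|S|$, with $\sum_{S\ni u}\mathrm{Var}(g_S)\le\beta^2$. This $\nu$ is exchangeable.

**Lemma 5.** *With probability at least $1-\varepsilon$, a given pair is $\kappa$-flexible under $f$ for $\kappa=\varepsilon^2e^{-4\omega-2\beta^2}/64$.*

*Proof.* Let $W(a,b,y)$ be the sum of the terms in the exponent of $f$ that involve $u$ or $v$. Let $f_0(y)$ be the pmf defined by the remaining terms, which is independent of $W$. Put $Z_\pm\triangleq\sum_{a,b}\mathbb E_{f_0}[e^{\pm W(a,b,Y)}]$. By Jensen's inequality, the left side of (2) satisfies

$$\frac{\mathbb E_{f_0}[e^{\min_{a,b}W}]}{Z_+}\ \ge\ \frac1{Z_+\,\mathbb E_{f_0}[e^{-\min_{a,b}W}]}\ \ge\ \frac1{Z_+Z_-}. \tag{33}$$

Each $W(a,b,y)$ is Gaussian, with mean at most $2\omega$ in absolute value and variance at most $2\beta^2$. So $\mathbb E[Z_\pm]\le4e^{2\omega+\beta^2}$. By Markov's inequality, both $Z_+$ and $Z_-$ are at most $8e^{2\omega+\beta^2}/\varepsilon$ with probability at least $1-\varepsilon$. □

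## C Necessary Conditions for Recovering $(V_{\rm s},E_{\rm s})$

This section proves Theorem 4. We place a prior on $E_{\rm s}$, independent of the exclusive structures, and bound the average error. By conditioning on its random seed, we may assume that the decoder is deterministic.

In parts 1–3, each $\nu_i$ is an Ising model with couplings $\pm\lambda$ on a random matching $M_i$. Such a model is $(1+e^{2\lambda})^{-1}$-unbiased. Each of its couplings can be realized by a hidden vertex that belongs to layer $i$ alone. Join this vertex to the two endpoints by couplings $\theta$ and $\pm\theta$, where $\tanh^2\theta=\tanh\lambda$. With this realization, the edges common to any two layers are exactly $E_{\rm s}$.

**One layer.** Let $E_{\rm s}$ and $M_1$ be independent uniform matchings with $\lfloor p/2\rfloor$ edges and positive couplings. The pmf $f_1$ is symmetric in the two matchings, so any output $\hat E$ has the same expected distance from each. Since $\mathbb E|E_{\rm s}\cap M_1|\le1$, the triangle inequality gives

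$$\mathbb E|\hat E\,\triangle\,E_{\rm s}|\ge\tfrac12\mathbb E|E_{\rm s}\,\triangle\,M_1|\ge\lfloor p/2\rfloor-1 . \tag{34}$$

**Two or three layers.** Let $z\triangleq1/(8p)$ and $a\triangleq\binom p2z^2\in[1/256,1/128]$. Draw each $M_i$ with probability proportional to $z^{|M_i|}$. For $m=2$, draw it among matchings with positive signs. For $m=3$, draw it among all signed matchings.

A given signed edge is present with probability $z$ times the probability that both its endpoints are unmatched. Hence a vertex is matched with probability at most $2pz=1/4$. Two given vertices are both unmatched with probability at least $1/2$.

For $m=2$, give $E_{\rm s}=\emptyset$ weight $1$ and each single edge weight $z^2$. Call $e\in E_{\rm s}$ *movable* if its endpoints are unmatched in $M_1$ and $M_2$. Moving $e$ deletes it from $E_{\rm s}$ and adds it to $M_1$ and $M_2$. A movable edge exists with probability at least $a/(4(1+a))\ge1/1028$.

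For $m=3$, let $E_{\rm s}$ be a matching drawn with probability proportional to $z^{|E_{\rm s}|}$. Call $e\in E_{\rm s}$ *movable* if it is a negative edge of $M_3$ and its endpoints are unmatched in $M_1$ and $M_2$. Moving $e$ deletes it from $E_{\rm s}$ and $M_3$, and adds it with a positive sign to $M_1$ and $M_2$. A given edge is movable with probability at least $z^2/16$. Two given edges are both movable with probability at most $z^4$. By Bonferroni's inequality, a movable edge exists with probability at least

$$\frac a{16}-\frac{a^2}2\ \ge\ \frac{15}{65536}. \tag{35}$$

In both cases, a move preserves the probability of the state $(E_{\rm s},M_1,\dots,M_m)$ and every pmf $f_i$, but it changes $E_{\rm s}$. Consider the states that have a movable edge and on which the decoder is correct. Moving the first movable edge maps each of them to a state on which the decoder is wrong. This map is injective, because the decoder's output on the image is the original $E_{\rm s}$, which identifies the moved edge. Therefore,

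$$\mathbb P[\text{error}]\ \ge\ \mathbb P[\text{a movable edge exists}]-\mathbb P[\text{error}], \tag{36}$$

and the error probability exceeds $10^{-4}$ in both cases.

**Number of samples.** This is the single-edge argument of Santhanam and Wainwright (2012). Let every $\nu_i$ be uniform, and let $E_{\rm s}$ be one uniformly random edge. The Kullback–Leibler divergence of one sample from the uniform pmf is $\lambda\tanh\lambda-\log\cosh\lambda\le\lambda\tanh\lambda$. By Fano's inequality,

$$\mathbb P[\text{error}]\ \ge\ 1-\frac{mn\,\lambda\tanh\lambda+\log2}{\log\binom p2}. \tag{37}$$

Requiring the error probability to be at most $1/2$ gives (11), which completes the proof of Theorem 4. □
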